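# Sharp Local Convergence Rates of the Alternating Least Squares Algorithm for Canonical Tensors with Random Isotropic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the local convergence rate of the ALS algorithm for large canonical tensors of fixed order $d\ge3$ with $r$ random terms. The factors are assumed independent, isotropic and incoherent, and $rn_\mu/(n_1\cdots n_d)\to\alpha_\mu\in(0,1)$. The contraction factor of Uschmajew's local convergence theorem, taken at an exact decomposition, then has an explicit limit in probability. If $\sum_\mu\alpha_\mu\neq1$, then with probability tending to one ALS converges locally at every rate above an explicit number $\rho_*<1$, with constants independent of the dimensions. No rate below $\rho_*$ has this property. For $\sum_\mu\alpha_\mu<1$, residuals of small spectral norm are allowed. For $\sum_\mu\alpha_\mu>1$, the usual assumption on the Hessian fails, and the iterates tend to a nearby exact decomposition.

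**Key words.** ALS, canonical tensor format, nonlinear Gauss–Seidel, convergence rate, free probability

**AMS subject classifications.** 15A69, 65K10, 60B20, 46L54

## 1. Introduction

The basic local convergence result for alternating least squares (ALS) in the canonical tensor format is due to Uschmajew [14, Theorem 3.3]. If the Hessian at a local minimum is positive definite modulo rescaling of the factors, then ALS contracts the error by a factor $q+\epsilon<1$ in some neighborhood, where $q$ is the energy norm of the linearized sweep. The theorem gives neither the value of $q$ nor the size of the neighborhood. It also excludes decompositions with more free parameters than the tensor has entries.

Qualitative convergence results have since been obtained under other hypotheses, for rank one [15] and for general formats [6]. The closest quantitative result is that of Hu, Iwen, Needell and Wang [8]. They prove superlinear convergence for orthogonal decompositions. They also prove linear convergence for exact decompositions whose coherence is at most a constant times $\kappa^{-1/(d-2)}r^{-2/(d-2)}$, where $\kappa$ is the ratio of the extreme weights. For uniformly random factors in $\mathbb R^n$ this requires $r=O(n^{(d-2)/4})$. A statistical analysis of ALS is given in [13]. For $d=3$, an algorithm based on rank-one updates is analyzed in [1] for $r=o(n^{3/2})$.

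We treat ranks of order $n^{d-1}$, on both sides of the generic rank, and obtain exact rates. Let $rn_\mu/(n_1\cdots n_d)\to\alpha_\mu\in(0,1)$, and put

$$g(\xi)=\prod_{\mu=1}^d(1-\alpha_\mu+\alpha_\mu\xi),\qquad \gamma=\sum_{\mu=1}^d\alpha_\mu .$$

The number $\gamma$ is the limiting ratio of free parameters to entries. The polynomial $g$ is strictly convex on $[0,\infty)$, with $g(0)>0$, $g(1)=1$ and $g'(1)=\gamma$. If $\gamma\ne1$, it has exactly one positive fixed point $\xi_*\neq1$. If $\gamma=1$, put $\xi_*=1$. Define

$$q_*=\Big(\inf_{\xi>0}\frac{g(\xi)}{\xi}\Big)^{1/2},\qquad \rho_*=\frac{g(\sqrt{\xi_*})}{\sqrt{\xi_*}}. \tag{1.1}$$

Both numbers are smaller than one exactly when $\gamma\ne1$.

For independent, isotropic and incoherent factors, we show that the factor $q$ at an exact decomposition tends to $q_*$ in probability (Theorem 4.6). For $\gamma\neq1$, the optimal rate over many sweeps, among estimates with dimension-independent constants, is $\rho_*$ (Theorem 4.7). Neither rate depends on the weights of the terms. A one-sweep upper bound also holds without isotropy. The nonlinear part of the argument is a deterministic version of the theorem of [14] with a uniform neighborhood (Theorem 3.2).

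Several tools are borrowed. Describing ALS by projectors and a curvature term follows [11]. The linear map $J$ below is the Terracini matrix, studied for random factors in [4]. For moments of random matrices expressed through creation operators, see [2], and for norm bounds obtained from relations in an ultraproduct, see [12]. The triangular splitting in Lemma 4.3 is the idea behind Haagerup's inequality [7]. The resolvent formula there is of Ihara–Bass type, as in [3, 9]. The function $g(\xi)/\xi$ is the one predicted by Voiculescu's $S$-transform [10]. The contribution here is the formulas (1.1) for ALS and the proof that they govern operator norms and the nonlinear iteration.

**Notation.** Inner products $(\cdot,\cdot)$ and norms of tensors are Euclidean, and operators carry the induced norm. The spectral norm of a tensor is $\|\mathcal R\|_\sigma=\max(\mathcal R,a^1\otimes\dots\otimes a^d)$ over unit vectors. We write $\operatorname{spr}$ for the spectral radius. Projectors are orthogonal unless stated otherwise. "With high probability" means with probability tending to one.

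## 2. The ALS algorithm

Let $d\ge3$ and $N=n_1\cdots n_d$, and identify tensors with vectors in $\mathbb R^N$. A tuple $\mathbf x=(\mathbf A_1,\dots,\mathbf A_d)$ with $\mathbf A_\mu\in\mathbb R^{n_\mu\times r}$ defines rank-one terms $X_j(\mathbf x)$, the tensor products of the $j$th columns. Put

$$\tau(\mathbf x)=\sum_{j=1}^rX_j(\mathbf x),\qquad f(\mathbf x)=\tfrac12\|\mathcal T-\tau(\mathbf x)\|^2 .$$

The $\mu$th micro-step minimizes $f$ over $\mathbf A_\mu$. A sweep performs the micro-steps $\mu=1,\dots,d$, and $\mathbf x^{(k)}$ is the iterate after $k$ sweeps. When the micro-steps have unique solutions, normalizing the columns does not affect the terms. We therefore identify points with the same terms and use

$$\operatorname{dist}(\mathbf x,\mathbf y)^2=\sum_j\|X_j(\mathbf x)-X_j(\mathbf y)\|^2 .$$

Fix a point $\mathbf x^*$ with terms $\lambda_jt_j$, where $t_j=a_j^1\otimes\dots\otimes a_j^d$, $\|a_j^\mu\|=1$ and $\lambda_j\neq0$. Let $\lambda=\min_j|\lambda_j|$.

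Let $V_j^\mu w$ be $t_j$ with its $\mu$th factor replaced by $w$, and put $U_j=\sum_\mu\operatorname{ran}V_j^\mu$. Denote the projectors onto $U_j$, $\operatorname{ran}V_j^\mu$ and $\mathbb Rt_j$ by $\Pi_j$, $\Pi_j^\mu$ and $\Pi_j^0$. On the external direct sum $U=\bigoplus_jU_j$ define

$$Ju=\sum_ju_j,\qquad F_\mu u=(\Pi_j^\mu u_j)_j\quad(0\le\mu\le d).$$

Then

$$F_0,\ F_1-F_0,\ \dots,\ F_d-F_0\ \text{ are mutually orthogonal projectors with sum }I. \tag{2.1}$$

Let $P_\mu$ and $P$ project onto $\operatorname{ran}JF_\mu$ and $\operatorname{ran}J$, and set

$$M_0=(I-P_d)\cdots(I-P_1),\qquad M=M_0P. \tag{2.2}$$

The operator $M_0$ commutes with $P$, and $M_0=M+(I-P)$. None of these operators depends on the weights $\lambda_j$.

Throughout, $\mathbf x^*$ is a critical point of $f$. Equivalently, the residual $\mathcal R=\mathcal T-\tau(\mathbf x^*)$ is orthogonal to $\operatorname{ran}J$.

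## 3. Convergence analysis

### 3.1. The positive definiteness assumption

Every $u_j\in U_j$ has a unique orthogonal decomposition $u_j=u_j^0t_j+\sum_\mu V_j^\mu u_j^\mu$ with $u_j^\mu\perp a_j^\mu$. Every rank-one tensor not orthogonal to $t_j$ can be written uniquely as

$$X_j=(\lambda_j+u_j^0)\bigotimes_{\mu=1}^d\big(a_j^\mu+u_j^\mu/\lambda_j\big).$$

Thus $u\in U$ gives coordinates near $\mathbf x^*$ modulo rescaling. We have

$$\Pi_j(X_j-\lambda_jt_j)=u_j^0t_j+(1+u_j^0/\lambda_j)\sum_\mu V_j^\mu u_j^\mu .$$

Hence, if $\operatorname{dist}(\mathbf x,\mathbf x^*)\le\lambda/2$, then

$$\|u\|\le2\operatorname{dist}(\mathbf x,\mathbf x^*),\qquad X_j=\lambda_jt_j+u_j+O(\|u_j\|^2/\lambda), \tag{3.1}$$

with a constant depending only on $d$.

Since $\mathcal R\perp U_j$, the Hessian of $f$ at $u=0$ is $H=J^*J-K$, where

$$(v,Ku)=\sum_j\lambda_j^{-1}\sum_{\mu\ne\nu}\big(\mathcal R,t_j[v_j^\mu,u_j^\nu]\big).$$

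The bracket replaces the factors $\mu$ and $\nu$ of $t_j$ by the indicated vectors. It follows that

$$\|K\|\le(d-1)\|\mathcal R\|_\sigma/\lambda,\qquad F_\mu KF_\mu=0. \tag{3.2}$$

In these coordinates the hypothesis of [14] reads as follows. It implies that $\mathbf x^*$ is a local minimum.

**Assumption 1.** *$H$ is positive definite.*

Let $Vh=(V_j^\mu h_j)_j$, which is an isometry onto $\operatorname{ran}F_\mu$. If $J$ is injective on each of these ranges, put

$$Q_\mu=V(V^*J^*JV)^{-1}V^*H,\qquad L=(I-Q_d)\cdots(I-Q_1).$$

Under Assumption 1, $Q_\mu$ is the $H$-orthogonal projector onto $\operatorname{ran}F_\mu$, and $L$ is the block Gauss–Seidel iteration for $H$. Its norm with respect to $|u|_H=(u,Hu)^{1/2}$ is the factor $q$ of [14]. If $\mathcal R=0$, then $|u|_H=\|Ju\|$ and $JQ_\mu=P_\mu J$, so

$$|L^m|_H=\|M^m\|,\qquad\text{in particular }q=\|M\|. \tag{3.3}$$

This identity also holds when $|\cdot|_H$ is only a seminorm.

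### 3.2. Convergence in a uniform neighborhood

**Lemma 3.1.** *Let $\beta\ge1$. Suppose that $\|J\|\le\beta$, $\|\mathcal R\|_\sigma\le\beta\lambda$, and $\|Jv\|^2\ge\|v\|^2/\beta$ for $v\in\operatorname{ran}F_\mu$. If $\operatorname{dist}(\mathbf x,\mathbf x^*)\le\delta\lambda$ and $\delta$ is small enough, the $\mu$th micro-step has a unique result $\mathbf x^+$. With $y=\mathcal T-\tau(\mathbf x)$ and $y^+=\mathcal T-\tau(\mathbf x^+)$,*

1. *$y^+=(I-P_\mu)y+O(\delta\|y\|)$ and $\operatorname{dist}(\mathbf x^+,\mathbf x)=O(\|y\|)$;*
2. *$u^+=(I-Q_\mu)u+O(\delta\|u\|)$.*

*The bound on $\delta$ and all constants depend only on $d$ and $\beta$.*

*Proof.* Form $\tilde V_j$ like $V_j^\mu$, using the vectors $a_j^\nu+u_j^\nu/\lambda_j$. Put $B=JV$ and $\tilde Bh=\sum_j\tilde V_jh_j$. Since $\|\tilde V_j-V_j^\mu\|=O(\|u_j\|/\lambda)$, the Cauchy–Schwarz inequality gives $\|\tilde B-B\|=O(\delta)$. Hence $\tilde B^*\tilde B\ge I/(2\beta)$ for small $\delta$.

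The micro-step adds $\tilde V_jh_j$ to $X_j$, where

$$\tilde B^*\tilde Bh=\tilde B^*y. \tag{3.4}$$

The projector $\tilde B(\tilde B^*\tilde B)^{-1}\tilde B^*$ equals $P_\mu+O(\delta)$. This proves the first assertion.

By (3.1), $y=\mathcal R-Ju+O(\delta\|u\|)$. Expand $(\tilde B^*\mathcal R,w)=\sum_j(\mathcal R,\tilde V_jw_j)$ in powers of $u$. The constant term vanishes, and the linear term is $(Vw,Ku)$. The remainder is

$$O\Big(\sum_j\|\mathcal R\|_\sigma\|w_j\|\,\|u_j\|^2/\lambda^2\Big)=O(\delta\|w\|\,\|u\|).$$

The right side of (3.4) is therefore $-V^*Hu+O(\delta\|u\|)$, and so $Vh=-Q_\mu u+O(\delta\|u\|)$. Moreover,

$$X_j^+-\lambda_jt_j=u_j+V_j^\mu h_j+O\big(\delta(\|u_j\|+\|h_j\|)\big).$$

In particular $\mathbf x^+$ is within $O(\|u\|)$ of $\mathbf x^*$. Applying (3.1) to $\mathbf x^+$ gives the second assertion. ∎

**Theorem 3.2.** *Given $d$, $\beta\ge1$, $m\in\mathbb N$ and $\epsilon>0$, there are $c,C>0$, depending only on these numbers, with the following property. Suppose that $\|J\|\le\beta$, $\|\mathcal R\|_\sigma\le\beta\lambda$, and that one of the following holds.*

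*(a) $H\ge I/\beta$. In this case put $q_m=|L^m|_H$ and $e_k=|u^{(k)}|_H$.*

*(b) $J$ is surjective, and $\|Jv\|^2\ge\|v\|^2/\beta$ on every $\operatorname{ran}F_\mu$. In this case put $q_m=\|M^m\|$ and $e_k=\|\mathcal T-\tau(\mathbf x^{(k)})\|$.*

*If $q_m+2\epsilon\le1$ and $\operatorname{dist}(\mathbf x^{(0)},\mathbf x^*)\le c\lambda$, then all micro-steps have unique solutions, $e_{k+m}\le(q_m+\epsilon)e_k$, and*

$$\operatorname{dist}(\mathbf x^{(k)},\mathbf x^\infty)\le C(q_m+\epsilon)^{k/m}\operatorname{dist}(\mathbf x^{(0)},\mathbf x^*).$$

*Here $\mathbf x^\infty=\mathbf x^*$ in case (a), and $\tau(\mathbf x^\infty)=\mathcal T$ in case (b).*

*Proof.* (a) Lemma 3.1 applies by (3.2). The quantities $\|u\|$, $|u|_H$ and $\operatorname{dist}(\mathbf x,\mathbf x^*)$ are comparable, with constants depending on $d$ and $\beta$.

Start within $\delta\lambda$ of $\mathbf x^*$. By the second assertion of the lemma, the next $md$ micro-iterates have coordinates of size $O(\|u^{(k)}\|)$, and

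$$u^{(k+m)}=L^mu^{(k)}+O(\delta\|u^{(k)}\|).$$

Choose $\delta$ so that the remainder has $H$-norm at most $\epsilon e_k$. For sufficiently small $c$, induction keeps all iterates within $\delta\lambda$ and proves both estimates.

(b) Here $\mathcal R=0$ and $M=M_0$. By (3.1), $e_0=O(\operatorname{dist}(\mathbf x^{(0)},\mathbf x^*))$. Micro-steps never increase the residual norm.

Choose $\delta$ so that the first assertion of the lemma gives $e_{k+m}\le(q_m+\epsilon)e_k$ while the micro-iterates stay within $\delta\lambda$. The total length of the steps, up to and including a first exit from this ball, is $O(md\,e_0/\epsilon)$. For small $c$ no exit occurs. The steps are then summable, and summing their tails gives the estimate. ∎

Case (a) with $m=1$ covers every minimum treated in [14, Theorem 3.3], with the same factor $q+\epsilon$. The radius now depends on the dimensions and the rank only through $\beta$.

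## 4. Random factors

### 4.1. The assumptions

We fix $d$ and consider a sequence of problems with $\min_\mu n_\mu\to\infty$.

**Assumption 2.** *The tuples $(a_j^1,\dots,a_j^d)$, $1\le j\le r$, are independent and identically distributed. There are $\varepsilon_N$ with $\varepsilon_N^{d-2}\log N\to0$ such that two independent copies satisfy*

$$\mathbb P\big(|(a_1^\mu,a_2^\mu)|>\varepsilon_N\big)\le N^{-4}\qquad(1\le\mu\le d).$$

*Moreover, $r\|\mathbb E\Pi_1^\mu\|\to\alpha_\mu\in[0,1)$ for $1\le\mu\le d$.*

**Assumption 3.** *The vectors $a_1^1,\dots,a_1^d$ are independent, $\mathbb E\,a_1^\mu(a_1^\mu)^T=I/n_\mu$, and all $\alpha_\mu$ are positive.*

Under Assumption 3 we have $r\,\mathbb E\Pi_1^\mu=(rn_\mu/N)I$, so $\alpha_\mu$ is as in the introduction. Under Assumption 2 alone, we define $g$, $\gamma$ and $q_*$ by the same formulas.

Both assumptions hold for independent uniform unit vectors, and for normalized random sign vectors, whenever $rn_\mu/N\to\alpha_\mu\in(0,1)$. Indeed, the $n_\mu$ are then comparable, and the probability above is at most $2e^{-n_\mu\varepsilon_N^2/2}$.

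### 4.2. An operator model

A *model* consists of complex Hilbert spaces $\mathscr U$ and $\mathscr V$, projectors $F_0,\dots,F_d$ on $\mathscr U$ satisfying (2.1), and operators $Y,Z:\mathscr U\to\mathscr V$ with

$$Y^*Y=I,\qquad ZF_\mu Z^*\le\alpha_\mu I\quad(1\le\mu\le d).$$

It is *isotropic* if $ZF_0=0$, $ZF_\mu Z^*=\alpha_\mu I$, and all $\alpha_\mu>0$. A *vacuum* is a unit vector in $\ker Y^*$.

Put $J=Y+Z$ and define $P_\mu,P,M_0,M$ as in (2.2), taking closures of ranges. We have $ZZ^*\le\gamma I$, with equality in the isotropic case. Therefore

$$\begin{aligned}
\big|\|Ju\|-\|u\|\big|&\le\sqrt{\alpha_\mu}\,\|u\| &&(u\in\operatorname{ran}F_\mu),\\
\big|\|Ju\|-\|u\|\big|&\le\sqrt\gamma\,\|u\| &&(u\in\mathscr U),\\
\big|\|J^*v\|-\sqrt\gamma\,\|v\|\big|&\le\|v\| &&(v\in\mathscr V,\text{ isotropic case}).
\end{aligned}\tag{4.1}$$

The operators $G_0=YF_0Y^*$ and $G_\mu=Y(F_\mu-F_0)Y^*$ are mutually orthogonal projectors.

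**Lemma 4.1.** *If $\gamma<1$, or if the model is isotropic and $\gamma>1$, then $\|M\|\le q_*<1$.*

*Proof.* Take any $\xi=1+s>0$ with $g(\xi)<\xi$. Such numbers exist because $g'(1)\neq1$. Convexity gives $g(\xi)\ge1+\gamma s$, so $s$ has the sign of $1-\gamma$.

Put $C_\mu=G_1+\dots+G_\mu$ for $0\le\mu<d$, and $C_d=YY^*$. Define

$$\mathcal N_\mu(y)=\|y\|^2+s\|C_\mu y\|^2 .$$

We claim that

$$\mathcal N_\mu\big((I-P_\mu)y\big)\le(1+\alpha_\mu s)\,\mathcal N_{\mu-1}(y). \tag{4.2}$$

Write $\alpha=\alpha_\mu$, $\kappa=1+\alpha s>0$, $w=P_\mu y$ and $z=y-w$.

We have $C_\mu-C_{\mu-1}=YF'Y^*$, where $F'=F_\mu-F_0$ for $\mu<d$ and $F'=F_d$ for $\mu=d$. From $F_\mu J^*z=0$ we get $F'Y^*z=-F'Z^*z$. Thus

$$\|C_\mu z\|^2-\|C_{\mu-1}z\|^2=\|F'Z^*z\|^2\le\alpha\|z\|^2,$$

with equality in the isotropic case. In both cases of the lemma it follows that

$$\mathcal N_\mu(z)\le\kappa\|z\|^2+s\|C_{\mu-1}z\|^2 .$$

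Next write $w=Jh$ with $h\in\operatorname{ran}F_\mu$. Since $\|w-Yh\|\le\sqrt\alpha\|Yh\|$, the sine of the angle between the lines through $w$ and $Yh$ is at most $\sqrt\alpha$. As $C_{\mu-1}Yh=0$, this gives $\|C_{\mu-1}w\|\le\sqrt\alpha\|w\|$.

Hence $\|C_{\mu-1}z\|=b+\sqrt\alpha\,t$, where $b=\|C_{\mu-1}y\|$ and $|t|\le\|w\|$. The identity

$$\kappa(t^2+sb^2)-s(b+\sqrt\alpha\,t)^2=(t-s\sqrt\alpha\,b)^2$$

now yields $\mathcal N_\mu(z)\le\kappa(\|z\|^2+\|w\|^2+sb^2)$. This is (4.2).

Applying (4.2) for $\mu=1,\dots,d$ gives

$$\|M_0y\|^2+s\|YY^*M_0y\|^2\le g(\xi)\|y\|^2\qquad(y\in\mathscr V). \tag{4.3}$$

If $s<0$, the left side is at least $\xi\|M_0y\|^2$, so $\|M\|^2\le g(\xi)/\xi$.

If $s>0$, then $\gamma<1$ and $J^*Y=I+Z^*Y$ is invertible. Given $y\in\operatorname{ran}J$, solve $J^*Yh=J^*My$ and put $v=Yh-My\in\ker J^*$. Then $M_0(y+v)=My+v=Yh$, and (4.3) gives

$$\xi\big(\|My\|^2+\|v\|^2\big)\le g(\xi)\big(\|y\|^2+\|v\|^2\big).$$

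Since $g(\xi)<\xi$, we again obtain $\|M\|^2\le g(\xi)/\xi$. Take the infimum over $\xi$. ∎

For the rest of this subsection the model is isotropic. Then $JF_0=YF_0$, so $P_\mu\ge G_0$ and $M_0$ vanishes on $\operatorname{ran}G_0$. Restrict to $\ker F_0$ and $\ker G_0$, and replace $Z$ by $(I-G_0)Z$. This gives an isotropic model whose projectors $P_\mu$ are the restrictions of the old ones, and it preserves vacua. We may therefore assume $F_0=0$. Put

$$b_\mu=\frac{P_\mu-\alpha_\mu I}{1-\alpha_\mu},\qquad\omega_\mu=\frac{\alpha_\mu}{1-\alpha_\mu}.$$

**Lemma 4.2.** *If $G_\mu v=0$, then $b_\mu v\in\operatorname{ran}G_\mu$ and $\|b_\mu v\|^2=\omega_\mu\|v\|^2$.*

*Proof.* Let $\ell=YF_\mu Z^*$, which has norm at most $\sqrt{\alpha_\mu}<1$. Put $x=(I+\ell)^{-1}v$. Then

$$w:=JF_\mu Z^*x=\ell x+\alpha_\mu x=\alpha_\mu v+(1-\alpha_\mu)\ell x,\qquad v-w=(1-\alpha_\mu)x .$$

Also $F_\mu Y^*x=-F_\mu Y^*\ell x=-F_\mu Z^*x$, so $F_\mu J^*x=0$. Hence $w=P_\mu v$ and $b_\mu v=\ell x\in\operatorname{ran}G_\mu$. The norm formula follows from $\|P_\mu v\|^2=(v,P_\mu v)=\alpha_\mu\|v\|^2$. ∎

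**Lemma 4.3.** *Let $e$ be a vacuum, if one exists. For small $\eta\neq0$ and $z=g(\eta)/\eta$,*

$$\big(e,(I-M_0/z)^{-1}e\big)=\frac1{1-\eta}. \tag{4.4}$$

*If $\gamma\neq1$, then $\operatorname{spr}(M)\le\rho_*$, and every vacuum satisfies $\limsup_k\|M^ke\|^{1/k}=\rho_*$.*

*Proof.* Let $A_\eta$ be the $d\times d$ matrix with entries $1$ below the diagonal, $0$ on it, and $\eta$ above it. On $\mathscr V^d$ put $B=\operatorname{diag}(b_\mu)$ and $G=\operatorname{diag}(G_\mu)$. Let

$$R=\sqrt{\xi_*},\qquad \Theta(\xi)=\operatorname{diag}(\omega_\mu)A_\xi,\qquad\kappa_\mu(\eta)=1-\alpha_\mu+\alpha_\mu\eta .$$

*Step 1: $\operatorname{spr}\Theta(\xi_*)=1$.* Put $h_\mu=\prod_{\nu>\mu}\kappa_\nu(\xi_*)$ and $p_\mu=\alpha_\mu h_\mu>0$. Then $h_{\mu-1}-h_\mu=(\xi_*-1)p_\mu$, $h_0=\xi_*$ and $h_d=1$.

It follows that $\sum_\mu p_\mu=1$. For $\xi_*\ne1$ this comes from telescoping, and for $\xi_*=1$ from $\gamma=1$. Consequently

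$$h_\mu=1+(\xi_*-1)\sum_{\nu>\mu}p_\nu=p_\mu+(A_{\xi_*}p)_\mu ,$$

which says $\Theta(\xi_*)p=p$. By Perron–Frobenius theory, $\operatorname{spr}\Theta(\xi_*)=1$ and $\operatorname{spr}\Theta(\xi)<1$ for $0\le\xi<\xi_*$.

*Step 2: $\operatorname{spr}(BA_\eta)<1$ for $|\eta|<R$.* We have $GA_\eta G=0$, and Lemma 4.2 gives $(I-G)B(I-G)=0$. Thus $BA_\eta$ is block triangular with respect to $\operatorname{ran}G\oplus\ker G$.

For $v\in\operatorname{ran}G$ the components $v_\nu$ are mutually orthogonal. By Lemma 4.2,

$$\|(BA_\eta v)_\mu\|^2=\sum_\nu\Theta(|\eta|^2)_{\mu\nu}\|v_\nu\|^2 .$$

So the first diagonal block has spectral radius less than one.

The second block is the product of $(I-G)BG$ and $GA_\eta(I-G)$. Exchanging the factors and taking the adjoint preserves the spectral radius and gives $GBA_\eta^*G$. The preceding argument applies to this operator with the matrix $\operatorname{diag}(\omega_\mu)A_{|\eta|^2}^T$, which has the same spectrum as $\Theta(|\eta|^2)$.

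*Step 3: the resolvent.* Let $|\eta|<R$, and for now let $e\in\mathscr V$ be arbitrary. By Step 2 there is a unique $v\in\mathscr V^d$ with

$$v_\mu=-b_\mu x_\mu,\qquad x_\mu=e+(A_\eta v)_\mu .$$

Set $y_\mu=e+\sum_{\nu\le\mu}v_\nu+\eta\sum_{\nu>\mu}v_\nu$. Then $y_{\mu-1}=(I-\eta b_\mu)x_\mu$ and $y_\mu=(I-b_\mu)x_\mu$.

The identity $(I-P_\mu)(I-\eta b_\mu)=\kappa_\mu(\eta)(I-b_\mu)$ gives $M_0y_0=g(\eta)y_d$. Also $y_0-\eta y_d=(1-\eta)e$. Thus the operator $W(\eta):e\mapsto y_0$, which is holomorphic in $\eta$, satisfies

$$\big(g(\eta)I-\eta M_0\big)W(\eta)=(1-\eta)g(\eta)I .$$

For small $\eta$ the first factor is invertible, so the two factors commute. By the identity theorem they commute for all $|\eta|<R$. Hence, if $\eta\ne0,1$ and $z=g(\eta)/\eta\neq0$,

$$(I-M_0/z)^{-1}=W(\eta)/(1-\eta). \tag{4.5}$$

Now let $\gamma\ne1$, $|z|>\rho_*$ and $z\neq1$. On $|\eta|=R$ we have $|g(\eta)|\le g(R)<|z\eta|$. By Rouché's theorem, $g(\eta)=z\eta$ has a solution with $|\eta|<R$, and this solution is neither $0$ nor $1$. So $z$ is in the resolvent set of $M_0$, and hence of $M$. Lemma 4.1 excludes $z=1$ from the spectrum of $M$. Therefore $\operatorname{spr}(M)\le\rho_*$.

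*Step 4: vacua.* Let $e$ be a vacuum. Then $(b_\mu e)_\mu\in\operatorname{ran}G$, and the Neumann series gives $v\in\operatorname{ran}G$. Thus $e,v_1,\dots,v_d$ are mutually orthogonal. In particular $(e,y_0)=1$, which proves (4.4).

By Lemma 4.2, the vector $p=(\|v_\mu\|^2)_\mu$ satisfies $p=\Theta(|\eta|^2)p+\omega$. Hence $p=\sum_{k\ge0}\Theta(|\eta|^2)^k\omega$. By Step 1 and monotone convergence,

$$\|W(\eta)e\|^2=1+\eta^2\sum_\mu p_\mu\longrightarrow\infty\qquad\text{as }\eta\uparrow R .$$

Suppose that $\gamma\neq1$ and $\|M^ke\|=O(\rho^k)$ for some $\rho<\rho_*$. Then

$$\Phi(z)=\sum_{k\ge0}z^{-k}M^kPe+(1-1/z)^{-1}(I-P)e$$

is bounded near $z=\rho_*<1$ and solves $(I-M_0/z)\Phi(z)=e$. By (4.5), $W(\eta)e=(1-\eta)\Phi(g(\eta)/\eta)$ stays bounded as $\eta\uparrow R$. This is a contradiction. ∎

**Lemma 4.4.** *For a vacuum $e$ and a polynomial $w$ in $P_1,\dots,P_d$, the number $\phi(w)=(e,we)$ depends only on $w$ and the $\alpha_\mu$. Moreover,*

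$$\phi_k:=\phi(M_0^k)=\phi\big((M_0^*M_0)^k\big).$$

*There are no $\pi\ge0$ and $0<\rho<q_*^2$ such that $\phi_k=\pi+O(\rho^k)$.*

*Proof.* By Lemma 4.2, a product $b_{\mu_1}\cdots b_{\mu_k}$ with distinct neighboring indices maps $e$ into $\operatorname{ran}G_{\mu_1}$, which is orthogonal to $e$. Thus the $P_\mu$ are free with respect to $\phi$, and $\phi(P_\mu)=\alpha_\mu$.

We use three standard facts [10, Lecture 5]. Mixed moments of free variables are determined by their individual moments. A polynomial in some of the variables is free from the remaining ones. Finally, $\phi$ is a trace on the algebra generated by free commutative subalgebras.

The first fact proves the first assertion. For a projector $Q$, traciality shows that $aQ$ and $QaQ$ have the same moments. Induction on the number of factors, using the first two facts, now proves the second assertion.

Put $h(z)=\sum_{k\ge0}\phi_kz^{-k}$. By (4.4), for large $z$,

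$$z(h-1)h^{d-1}=\prod_\mu(h-\alpha_\mu).$$

Suppose $\phi_k=\pi+O(\rho^k)$. Then $h(z)-\pi z/(z-1)$ extends holomorphically to $|z|>\rho$, and the identity persists for $z\neq1$. It shows that $h$ has no zero there and that $\eta=1-1/h$ satisfies $g(\eta)=z\eta$.

Consider real $z\in(\rho,1)$. If $\pi>0$, then $h\to-\infty$ as $z\uparrow1$, so $h<0$ on the whole interval. If $\pi=0$, then $h>1$, because $\phi_k\ge0$ and $\phi_1=g(0)>0$. In either case $\eta>0$, so $z=g(\eta)/\eta\ge q_*^2$. This is impossible for $z$ close to $\rho$. ∎

### 4.3. Passing to the model

We return to the random operators of Section 2, extended by zero to $U\oplus\mathbb R^N$. For a noncommutative polynomial $p$ in $J,J^*,F_0,\dots,F_d$, let $\|p\|_*$ be the supremum of its norm over all models. Under Assumption 3, take the supremum over isotropic models only.

**Lemma 4.5.** *Under Assumption 2, for every $p$ and $\epsilon>0$, we have $\|p\|\le\|p\|_*+\epsilon$ with high probability. If Assumption 3 also holds, then $N^{-1}\operatorname{tr}w\to\phi(w)$ in probability for every product $w$ of factors $I-P_\mu$.*

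*Proof.* *Step 1: sampling in two stages.* For each $j$, draw a list of $N$ independent tuples. Then select its $l_j$th member, with $l_1,\dots,l_r$ independent and uniform. The selected tuples have the prescribed law.

Taking traces gives $rn_\mu/N\le r\|\mathbb E\Pi_1^\mu\|$, so $r/N\to0$. Let $\bar\Pi_j$ and $\bar\Pi_j^\mu$ denote averages over the $j$th list. Call the lists *good* if:

- any two of the $rN$ tuples have inner products of modulus at most $\varepsilon_N$ in every mode;
- $\big\|\sum_j\bar\Pi_j^\mu-r\,\mathbb E\Pi_1^\mu\big\|\le(r/N)^{1/4}$ for $0\le\mu\le d$.

The first condition fails with probability at most $d(r/N)^2$. For the second, note that $\Pi_j^\mu$ is a rank-one projector, tensored with an identity if $\mu\ge1$. After removing that identity, the mean squared Frobenius error is at most $r/N$. So the lists are good with high probability.

We fix an arbitrary sequence of good lists and argue conditionally on it. Since the sequence is arbitrary, the resulting limits are uniform over good lists and hold unconditionally.

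Let $u$ and $v$ lie in the spaces $U_j$ of two different list members. Split each orthogonally into $d$ summands from the ranges of the $V_j^\mu$. Every cross inner product contains at least $d-2$ factors of modulus at most $\varepsilon_N$. Hence

$$|(u,v)|\le\theta\|u\|\|v\|,\qquad\theta:=d\varepsilon_N^{d-2}+1/N. \tag{4.6}$$

The same estimate bounds the norm of the sum of the projectors in one list by $1+Nd\varepsilon_N^{d-2}$. Thus $\|\bar\Pi_j\|\le\theta$. Note that $\theta\log N\to0$.

*Step 2: functions of low degree.* Let $\mathscr V_N$ be the $L^2$ space of $\mathbb C^N$-valued functions of $l=(l_1,\dots,l_r)$. Let $\mathscr U_N$ consist of tuples $u=(u_j)$ of such functions, with $u_j(l)$ in the complexification of $U_j(l_j)$. The operators $J$ and $F_\mu$ act pointwise.

Let $\mathsf E_j$ average over $l_j$, and put $\mathsf D_j=I-\mathsf E_j$. These are commuting projectors. A function $v\in\mathscr V_N$ has *degree at most $k$* if it lies in the spectral subspace of $\sum_j\mathsf D_j$ for eigenvalues at most $k$. Equivalently, it is a sum of functions of at most $k$ coordinates. A tuple $u$ has degree at most $k$ if each $u_i$ has this property for $\sum_{j\ne i}\mathsf D_j$.

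Split $J=Y+Z$, where

$$Yu=\sum_j\mathsf D_ju_j,\qquad Zu=\sum_j\mathsf E_ju_j .$$

The operators $Y,Z,F_\mu$ and their adjoints raise the degree by at most one.

Commutativity gives

$$\|Yu\|^2=\|u\|^2-\sum_j\|\mathsf E_ju_j\|^2+\sum_{i\ne j}(\mathsf D_ju_i,\mathsf D_iu_j).$$

Since $\mathsf E_j\Pi_j\mathsf E_j=\bar\Pi_j\mathsf E_j$, the first sum is at most $\theta\|u\|^2$. For $i\ne j$, the function $\mathsf D_ju_i$ still takes values in $U_i(l_i)$. By (4.6), the second sum therefore has modulus at most $\theta\sum_{i\ne j}\|\mathsf D_ju_i\|^2$. For $u$ of degree at most $k$ we obtain

$$\big|\|Yu\|^2-\|u\|^2\big|\le(k+1)\theta\|u\|^2. \tag{4.7}$$

Furthermore, $Z^*v=(\Pi_j\mathsf E_jv)_j$. Thus, for $0\le\mu\le d$,

$$ZF_\mu Z^*=\sum_j\bar\Pi_j^\mu-\sum_j\bar\Pi_j^\mu\mathsf D_j,\qquad 0\le\sum_j\bar\Pi_j^\mu\mathsf D_j\le\theta\sum_j\mathsf D_j. \tag{4.8}$$

*Step 3: the limit is a model.* Fix a free ultrafilter on the sequence of problems. Consider bounded sequences of vectors in $\mathscr U_N$, respectively $\mathscr V_N$, whose degree is $O(\log N)$. Use the ultralimit of the inner products, factor out null sequences, and complete.

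By (4.7), (4.8) and the bound on the change of degree, $Y,Z,F_\mu$ and their adjoints induce bounded operators on these spaces. Since $\theta\log N\to0$, they form a model. Under Assumption 3 the model is isotropic, because $r\,\mathbb E\Pi_1^\mu=(rn_\mu/N)I$ for $\mu\ge1$ and $r\,\mathbb E\Pi_1^0=(r/N)I$.

For fixed $C$, choose unit vectors attaining the norm of $p^*p$ on the functions of degree at most $C\log N$. They define a unit vector in the model. As the ultrafilter was arbitrary,

$$\limsup_N\big\|p^*p|_{\deg\le C\log N}\big\|\le\|p\|_*^2. \tag{4.9}$$

*Step 4: norms.* Let $e_1,\dots,e_N$ be the standard basis. Consider the constant functions $e_i$, and the tuples whose only nonzero entry is $\Pi_je_i$ in position $j$. For large $N$ these are at most $N^2$ functions, each of degree zero and norm at most one. At every $l$ they form a Parseval frame of the underlying space, so they can be used to compute traces.

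Take $m=\lceil C'\log N\rceil$. Applying $p^*p$ up to $m$ times to these functions produces degrees $O(\log N)$. By (4.9), for large $N$,

$$\mathbb E\|p\|^{2m}\le\mathbb E\operatorname{tr}(p^*p)^m\le N^2(\|p\|_*+\epsilon/2)^{2m}.$$

For sufficiently large $C'$, Markov's inequality proves the first assertion.

*Step 5: projectors and traces.* Apply the first assertion to $F_\mu J^*JF_\mu-(1+\alpha_\mu)F_\mu$. By (4.1), its norm in every model is at most $2\sqrt{\alpha_\mu}$. Hence the nonzero spectrum of $JF_\mu J^*$ lies in a fixed compact interval in $(0,\infty)$, both in every model and with high probability.

Polynomial approximation of the indicator function of that interval therefore approximates $P_\mu$ uniformly in both settings. Let $\tilde w$ be a resulting approximation of $w$ with error at most $\epsilon$.

We have $\mathbb E\operatorname{tr}\tilde w=\sum_i(e_i,\tilde we_i)$, where the inner products are in $\mathscr V_N$. Since $Y^*e_i=0$, every sequence of these constant functions defines a vacuum. By Lemma 4.4,

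$$\limsup_N\big|N^{-1}\mathbb E\operatorname{tr}\tilde w-\phi(w)\big|\le\epsilon .$$

The event on which the approximation fails contributes $o(1)$ to the normalized expected traces. This follows from Cauchy–Schwarz, because $\|w\|\le1$ and $N^{-1}\mathbb E\operatorname{tr}\tilde w^*\tilde w$ is bounded. Thus $N^{-1}\mathbb E\operatorname{tr}w\to\phi(w)$.

Finally, replacing one tuple changes $P_\mu$ by a matrix of rank at most $2n_\mu$. If $w$ has $k$ factors, its trace changes by at most $4k\max_\mu n_\mu$. The Efron–Stein inequality [5] bounds the variance of a function of $r$ independent variables by $r$ times the square of such a bound. Hence

$$\operatorname{Var}(N^{-1}\operatorname{tr}w)\le r\big(4k\max_\mu n_\mu/N\big)^2=O(1/r).$$

This tends to zero, since $\alpha_\mu>0$ forces $r\to\infty$. ∎

### 4.4. Convergence theorems

We first determine the norms of the linearized sweeps. Recall from (3.3) that $\|M\|$ is the factor $q$ of [14] at an exact decomposition.

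**Theorem 4.6.** *Let Assumption 2 hold, and let $\epsilon>0$.*

*(a) If $\gamma<1$, then $\|M\|\le q_*+\epsilon$ with high probability.*

*(b) If Assumption 3 holds, then $\|M\|\to q_*$ in probability. There is $C=C(\alpha_1,\dots,\alpha_d,\epsilon)$ such that, with high probability,*

$$\|M^k\|\le C(\rho_*+\epsilon)^k\quad\text{for all }k,\qquad q_*^2-\epsilon\le\operatorname{spr}(M)\le\rho_*+\epsilon .$$

*For every fixed $k$, with high probability $\|M^k\|^{1/k}\ge\rho_*-\epsilon$.*

*Proof.* *Upper bounds.* For $\gamma=1$ they follow from $\|M\|\le1$. Otherwise apply Lemma 4.5 and (4.1) to

$$J^*J-(1+\gamma)I_U\quad\text{if }\gamma<1,\qquad JJ^*-(1+\gamma)I_{\mathbb R^N}\quad\text{if }\gamma>1 .$$

Both are admissible polynomials by (2.1). With high probability, $J$ is injective or surjective, respectively, and its nonzero singular values lie in a fixed compact interval in $(0,\infty)$.

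So $P$, like the $P_\mu$, can be uniformly approximated by polynomials. Let $\Gamma_m$ be the supremum of $\|M^m\|$ over the relevant models. For all fixed $m$ and $\epsilon'>0$, we obtain

$$\|M^m\|\le\Gamma_m+\epsilon'\quad\text{with high probability}. \tag{4.10}$$

Lemma 4.1 gives $\Gamma_1\le q_*$.

Under Assumption 3, choose for each $m$ an isotropic model with $\|M^m\|\ge\Gamma_m/2$. Their direct sum is again an isotropic model. Lemma 4.3 and the spectral radius formula give $\limsup_m\Gamma_m^{1/m}\le\rho_*$. Choose $m$ with $\Gamma_m<(\rho_*+\epsilon)^m$. The remaining upper bounds follow from (4.10) and submultiplicativity.

*Lower bounds.* Let $0<\rho<q_*^2$. Suppose that $\|M\|^2\le\rho$, or that $\operatorname{spr}(M)\le\rho$, with probability bounded away from zero along a subsequence.

By Lemma 4.5 and a diagonal argument, we can select outcomes in these events along which all normalized traces $N^{-1}\operatorname{tr}w$ converge to $\phi(w)$. We may also assume $N^{-1}\dim\ker P\to\pi$. Use $M_0=M+(I-P)$, and take traces of $(M_0^*M_0)^k$ or of $M_0^k$, respectively. This gives $|\phi_k-\pi|\le\rho^k$ for all $k\geq1$, contradicting Lemma 4.4.

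For $\gamma=1$, the bound on the spectral radius already proves the last assertion. Let $\gamma\ne1$ and $0<\rho<\rho_*$. Suppose that $\|M^{k_0}\|\le\rho^{k_0}$ with probability bounded away from zero along a subsequence. The same selection gives

$$\phi\big((M_0^k)^*M_0^k\big)=\pi+O(\rho^{2k}).$$

In an isotropic model with a vacuum $e$, the left side equals $\|(I-P)e\|^2+\|M^ke\|^2$. The second term tends to zero by Lemma 4.1. Hence $\|M^ke\|=O(\rho^k)$, contradicting Lemma 4.3. ∎

**Theorem 4.7.** *Let Assumptions 2 and 3 hold, let $\gamma\neq1$, and let $0<\epsilon<1-\rho_*$. There are $c,C>0$, depending only on $\alpha_1,\dots,\alpha_d$ and $\epsilon$, such that the following holds with high probability.*

*For all nonzero weights $\lambda_j$, all tensors*

$$\mathcal T=\sum_j\lambda_jt_j+\mathcal R,\qquad\mathcal R\perp\operatorname{ran}J,\qquad\|\mathcal R\|_\sigma\le c\lambda,$$

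*and all starting points with $\operatorname{dist}(\mathbf x^{(0)},\mathbf x^*)\le c\lambda$, the ALS iteration is well defined and*

$$\operatorname{dist}(\mathbf x^{(k)},\mathbf x^\infty)\le C(\rho_*+\epsilon)^k\operatorname{dist}(\mathbf x^{(0)},\mathbf x^*)\qquad(k\ge0). \tag{4.11}$$

1. *If $\gamma<1$, then $\mathbf x^*$ satisfies Assumption 1 and $\mathbf x^\infty=\mathbf x^*$.*
2. *If $\gamma>1$, then $\mathcal R=0$, Assumption 1 fails, and $\mathbf x^\infty$ is an exact decomposition of $\mathcal T$.*

*The rate is optimal. For fixed $C'$ and $0<\rho<\rho_*$, with high probability the estimate (4.11) with $C'\rho^k$ in place of $C(\rho_*+\epsilon)^k$ fails in every neighborhood of $\mathbf x^*$, even for $\mathcal R=0$.*

*Under Assumption 2 alone, with $\gamma<1$ and $0<\epsilon<1-q_*$, the estimate (4.11) and assertion 1 hold with $q_*$ in place of $\rho_*$.*

*Proof.* We have seen that, with high probability, the singular values of each $J|_{\operatorname{ran}F_\mu}$ are bounded above and away from zero. The same holds for $J$ if $\gamma<1$, and for $J^*$ if $\gamma>1$. The bounds depend only on the $\alpha_\mu$.

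Choose $m$ and $\epsilon'>0$ with $\Gamma_m+4\epsilon'\le(\rho_*+\epsilon)^m$. For the last statement of the theorem, use $m=1$ and $q_*$ instead. By (4.10), we may assume $\|M^m\|\le\Gamma_m+\epsilon'$.

If $\gamma>1$, Theorem 3.2(b) applies with $\epsilon'$. Assumption 1 fails because $H=J^*J$ and $\dim U=r(\sum_\mu n_\mu-d+1)>N$ for large $N$.

If $\gamma<1$, then (3.2) gives $\|K\|\le(d-1)c$. For small $c$, the Hessian is uniformly positive definite. Compared with the case $K=0$, each $Q_\mu$ changes by $O(c)$, and the energy norm changes by a factor $1+O(c)$. By (3.3),

$$|L^m|_H\le\|M^m\|+O(c)\le\Gamma_m+2\epsilon'$$

for small $c$. Theorem 3.2(a) now applies with $\epsilon'$.

For optimality, let $\mathcal R=0$ and suppose that the estimate with $C'\rho^k$ holds in a neighborhood. Fix the problem size and $k$. Start from coordinates $\delta u$ with $u\perp\ker J$, and let $\delta\to0$.

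By Lemma 3.1, the residual after $k$ sweeps is $-\delta M^kJu+O(\delta^2)$. By (3.1), its norm is at most $\|J\|\operatorname{dist}(\mathbf x^{(k)},\mathbf x^\infty)+O(\delta^2)$. Therefore

$$\|M^kJu\|\le C'\|J\|\rho^k\|u\| .$$

The nonzero singular values of $J$ are uniformly bounded above and away from zero. Hence $\|M^k\|\le C''\rho^k$, with $C''$ independent of $k$ and the dimensions. For a large fixed $k$, this is excluded with high probability by Theorem 4.6(b). ∎

### 4.5. Discussion

For $n_1=\dots=n_d=n$ and $r/n^{d-1}\to\alpha\in(0,1)$, the formulas (1.1) become

$$q_*^2=\frac{d^d}{(d-1)^{d-1}}\,\alpha(1-\alpha)^{d-1},\qquad\rho_*=\Big(\frac{1-\alpha+\alpha t^d}{t}\Big)^d,$$

where $t>0$ solves $1+t^2+\dots+t^{2(d-1)}=1/\alpha$. Both rates equal one at $\alpha=1/d$, where parameters and entries are asymptotically equal in number. They are smaller than one on either side.

For $d=3$, the two choices $\alpha=1/7$ and $\alpha=4/7$ give the same values,

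$$q_*^2=\frac{243}{343}\approx0.7085,\qquad\rho_*=\Big(\frac{2+3\sqrt2}{7}\Big)^3\approx0.7093 .$$

The contraction factor of a single sweep is thus about $0.842$, while the rate over many sweeps is about $0.709$.

The admissible residuals need not be small in the Frobenius norm. For $\gamma<1$, project a standard Gaussian tensor onto $(\operatorname{ran}J)^\perp$. The result has Frobenius norm of order $\sqrt N$ and, by a net argument, spectral norm $O((\sum_\mu n_\mu)^{1/2})$. With equal weights, Theorem 4.7 therefore admits residuals whose norm is a fixed fraction of $\|\tau(\mathbf x^*)\|$.

The results have three limitations. First, they are local: the radius $c\lambda$ bounds the combined error of all terms, and no initialization method is provided. Second, optimality of $\rho_*$ refers to estimates with dimension-independent constants. For the spectral radius of the finite nonnormal matrix $M$, we prove only the enclosure between $q_*^2$ and $\rho_*$. Third, at $\gamma=1$ we show that the rate tends to one, but not how quickly.
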